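# All Smooth Equilibrium Problems on Bounded Convex Subsets of a UMD Space Are Bregman–Lipschitz Exactly When the Space Has Cotype Below Four

Claude

*Autonomous unpublished manuscript*

**Abstract**
The convergence theory of the Bregman extragradient method assumes a Legendre function for which the bifunction satisfies a Bregman–Lipschitz-type condition. For Lipschitz operators, such a function is known to exist in 2-uniformly convex spaces. We determine how much further one can go by adapting the function to the problem. In a UMD space, every sufficiently smooth equilibrium bifunction on a bounded convex set admits such a function if and only if the space has cotype $q$ for some $q<4$. For infinite-dimensional $L^p$, $1<p<\infty$, this means $p<4$. When $2<p<4$, operators of class $C^{1+\alpha}$ admit such a function on bounded convex sets if $\alpha>p-2$, and monotone ones may fail to if $\alpha<p-2$. When $p\ge4$, a monotone cubic polynomial operator already fails. The existence proof is not constructive.

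**Keywords** Bregman distance · Equilibrium problem · Bregman–Lipschitz-type condition · UMD space · Cotype

**Mathematics Subject Classification** 47H05 · 47J25 · 46B09

## 1 Introduction

In what follows, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and $C\subset X$ is nonempty and convex. Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the equilibrium problem asks for a point $x^*\in C$ such that
$$f(x^*,y)\ge0\qquad\text{for all } y\in C.$$
The choice $f_A(x,y)=\langle y-x,Ax\rangle$ gives the variational inequality for an operator $A:C\to X^*$.

Korpelevich's extragradient method [10] was carried over to equilibrium problems in [19], under the Lipschitz-type condition of Mastroeni [13]. To work in reflexive Banach spaces, Eskandani, Raeisi and Rassias [5] replaced the squared norm in that condition by the Bregman distance
$$D_g(y,x)=g(y)-g(x)-\langle y-x,\nabla g(x)\rangle$$
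of a Legendre function $g$. Their *Bregman–Lipschitz-type condition* is
$$\Delta_f(x,y,z):=f(x,z)-f(x,y)-f(y,z)\le c_1D_g(y,x)+c_2D_g(z,y)\tag{1}$$
for all $x,y,z\in C$. Extending [7], Eskandani and Raeisi [4] gave an algorithm that does not need to know $c_1$ and $c_2$. For operators, (1) is also called relative Lipschitzness [3, 22], and it yields the $O(1/n)$ rate of Nemirovski's method [17].

These results start from a function $g$ that satisfies (1). One is known to exist if $A$ is the gradient of a differentiable convex function [2, 3]. If $A$ is linear on a space of type 2, one follows from Kwapień's factorization theorem (see [8]). For general nonlinear operators, the standard argument combines Lipschitz continuity with strong convexity of $g$. This is why the application in [4, Corollary 1] is confined to 2-uniformly convex spaces, which exclude $L^p$ for $p>2$. In $\ell_p$ with $p>2$, the first-order guarantee obtained from the usual power of the norm is $O(n^{-2/p})$; see [20].

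The experiments in [4] suggest choosing $g$ to suit the problem. We ask whether this freedom takes (1) beyond 2-uniformly convex spaces, and how far. For smooth problems on bounded sets in UMD spaces, Theorem 5 gives the exact answer: a suitable $g$ always exists if and only if $X$ has cotype $q$ for some $q<4$. For operators on bounded convex subsets of an infinite-dimensional $L^p$, the picture is as follows.

| Range | A suitable $g$ exists for | It can fail to exist for |
|---|---|---|
| $1<p\le2$ | all Lipschitz operators [4] | |
| $2<p<4$ | all $C^{1+\alpha}$ operators, $\alpha>p-2$ | monotone $C^{1+\alpha}$ operators, $\alpha<p-2$ |
| $4\le p<\infty$ | | monotone cubic polynomials |

The proofs use several known ideas. Martingales were used to construct convex functions by Pisier [18]. The closest precedent we know is the theorem of Kalton, Konyagin and Veselý [9], which relates the UMD property to writing a quadratic form as a difference of convex functions. We use a forward–backward martingale decomposition of a Markov chain, as in [16], and a summation over scales in the manner of Young [21] and Lépingle [12]. The extension formula comes from [1]. The cubic example rests on the unboundedness of triangular truncation [11].

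## 2 Preliminaries and Lemmas

Call a convex function $g:X\to\mathbb R$ *admissible* if it is Legendre and supercoercive, and is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. These are the hypotheses on $g$ in [4, Theorem 6].

Let $0<\alpha\le2$, and let $H$ map a subset of a Banach space into a Banach space. We write $H\in\mathrm{Lip}(\alpha)$ if there are a constant $L$ and linear operators $H'(a)$ such that $\|H\|\le L$, $\|H'\|\le L$ and
$$\|H(b)-H(a)-H'(a)(b-a)\|\le L\|b-a\|^\alpha .$$
If $\alpha\le1$, we require $H'=0$. If $\alpha>1$, we require $\|H'(b)-H'(a)\|\le L\|b-a\|^{\alpha-1}$. A differentiable operator $A$ is *of class $C^{1+\alpha}$* on a set if $A'\in\mathrm{Lip}(\alpha)$ there.

**Definition 1** A bifunction $f$ is *$\alpha$-regular* if
$$\Delta_f(x,y,z)=H(x,y,z)(x-y,z-y)$$
for some map $H\in\mathrm{Lip}(\alpha)$ from $C^3$ to the bounded bilinear forms on $X$. Here $X^3$ carries the maximum norm.

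There are two basic examples.

- If $A$ is of class $C^{1+\alpha}$ on $C$ and $\varphi:C\to\mathbb R$ is arbitrary, then $f_A(x,y)+\varphi(y)-\varphi(x)$ is $\alpha$-regular. Take $H(x,y,z)(u,v)=\int_0^1\langle v,A'(y+s(x-y))u\rangle\,ds$.
- If $f$ is $C^2$ near $C\times C$ and $\partial_1\partial_2f\in\mathrm{Lip}(\alpha)$, then $f$ is $\alpha$-regular. Take $H=\int_0^1\!\int_0^1\partial_1\partial_2f(y+s(x-y),y+t(z-y))\,ds\,dt$. In particular, bounded derivatives up to order four give 2-regularity.

Let $(\varepsilon_k)$ be independent random signs. For a given $q\ge2$ and a finite sequence $a=(a_k)$ in $X$, put
$$R(a)=\Big(\mathbb E_\varepsilon\Big\|\sum_k\varepsilon_ka_k\Big\|^q\Big)^{1/q}.$$
The symbol $\lesssim$ denotes inequality up to a constant factor. The space $X$ has *cotype $q$* if $\sum\|a_k\|^q\lesssim R(a)^q$, and *type $p$* if $R(a)\lesssim(\sum\|a_k\|^p)^{1/p}$. Let $q_X\in[2,\infty]$ be the infimum of the cotypes of $X$. The space is *UMD* if martingale difference sequences are unconditional in $L^s(X)$ for $1<s<\infty$.

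**Theorem 1** [8, 15, 18] *Let $X$ be a UMD space of cotype $q<\infty$. Then $X$ is reflexive and has an equivalent norm that is both uniformly convex and uniformly smooth. For every $r>1$ close enough to $1$, and all finite martingale difference sequences $(d_k)$, $(d_k')$ in $L^q(X)$, the following hold.*

*(i) Some equivalent norm satisfies $|a+h|^r+|a-h|^r-2|a|^r\lesssim|h|^r$.*

*(ii) $\sum_k\mathbb E\|d_k\|^q\lesssim\mathbb E R(d)^q\lesssim\mathbb E\|\sum_kd_k\|^q$.*

*(iii) $\mathbb E\max_n\|\sum_{k\le n}d_k\|^s\lesssim\mathbb E(\sum_k\|d_k\|^r)^{s/r}$ for $s\in\{r,q\}$. In particular, $X$ has type $r$.*

*(iv) If $d_k$ and $d'_k$ have the same conditional law given the past, for every $k$, then $\mathbb E\|\sum d'_k\|^q\lesssim\mathbb E\|\sum d_k\|^q$.*

**Theorem 2** [14] *Let $X$ be infinite-dimensional, let $p$ be the supremum of the types of $X^*$, and let $p'$ be the conjugate exponent. Then $q_X\le p'$, and $X^*$ contains a 2-isomorphic copy of $\ell_p^n$ for every $n$.*

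**Lemma 1** *Let $X$ have cotype $q$, and let $a,b,c$ be finite sequences in $X$.*

*(i) For every partition of the indices into sets $I$, we have $R(a|_I)\le R(a)$ and $\sum_IR(a|_I)^q\lesssim R(a)^q$.*

*(ii) A bilinear form satisfies $|\sum B(a_k,b_k)|\le\|B\|R(a)R(b)$. If $q\ge3$, a trilinear form satisfies $|\sum B(a_k,b_k,c_k)|\le\|B\|R(a)R(b)R(c)$.*

*Proof* The first inequality is the contraction principle. For the second, apply the cotype inequality to the vectors $\sum_{k\in I}\varepsilon_ka_k$ and average over the signs. For (ii), let $(\varepsilon_k')$ be an independent copy of $(\varepsilon_k)$. The two sums equal
$$\mathbb EB\Big(\sum\varepsilon_ka_k,\sum\varepsilon_kb_k\Big)\quad\text{and}\quad\mathbb EB\Big(\sum\varepsilon_ka_k,\sum\varepsilon'_kb_k,\sum\varepsilon_k\varepsilon'_kc_k\Big).$$
Now use Hölder's inequality. □

The next lemma is a standard moment estimate.

**Lemma 2** *If $a_k\ge0$ is adapted to $(\mathcal F_k)$ and $\mathbb E[\sum_{i\ge k}a_i\mid\mathcal F_k]\le c$ for all $k$, then $\mathbb E(\sum a_k)^l\le l!\,c^l$ for all $l\in\mathbb N$.*

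*Proof* Bound $(\sum a_k)^l$ by $l!\sum_{k_1\le\dots\le k_l}a_{k_1}\cdots a_{k_l}$, and sum out $k_l,k_{l-1},\dots$ in turn by conditioning. □

For a sequence $Y$ in $X$, let $J(Y,\rho)$ be the largest number of pairs of indices $a_1<b_1\le a_2<b_2\le\cdots$ with $\|Y_{b_i}-Y_{a_i}\|>\rho$. This number is unchanged by reversing time, and
$$J(Y+Y',\rho+\rho')\le J(Y,\rho)+J(Y',\rho').$$
Let $\tau_0=0$, and let $\tau_i$ be the first time after $\tau_{i-1}$ at which $Y$ is more than $\rho/2$ away from $Y_{\tau_{i-1}}$, or the final time if there is none. Each $(a_i,b_i]$ contains a time at which such a move occurs. Hence
$$(\rho/2)^sJ(Y,\rho)\le\sum_i\|Y_{\tau_i}-Y_{\tau_{i-1}}\|^s\qquad(s>0).\tag{2}$$

## 3 Existence of a Bregman Function

In this section $X$ is a UMD space of cotype $q$, the set $C$ is bounded, and $f$ is $\alpha$-regular with $q-2<\alpha\le2$. After rescaling the norm, $C$ has diameter at most $1$. We may increase $q$, keeping $q<2+\alpha$, so that $q>2$, and so that $q\ge3$ if $\alpha>1$. Fix $r\in(1,q/2]$ as in Theorem 1. Implicit constants depend only on $X,q,r,\alpha$ and the constant $L$ of $H$.

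We first look for the values $\gamma(x)\in\mathbb R$ and the gradients $\xi(x)\in X^*$ of the desired function at the points of $C$. An *edge* from $x\in C$ to $y\in C$ is a triple $e=(x,y,w)$ with $w\in X$, $\|w\|\le1$. Put $d(e)=y-x$, $w(e)=w$ and
$$\ell_e=\gamma(y)-\gamma(x)-\langle y-x-w,\xi(x)\rangle-\langle w,\xi(y)\rangle .$$
We shall solve the linear system
$$\ell_{(x,y,0)}+\ell_{(y,z,0)}\ge\Delta_f(x,y,z),\qquad \ell_{(x,y,w)}\ge-K\|w\|^r.\tag{3}$$
The first family of inequalities expresses (1). The second will give convexity and smoothness.

Let $\pi$ and $\nu$ be finitely supported nonnegative weights on $C^3$ and on the edges, respectively. Set
$$\mu=\nu+\sum\pi(x,y,z)\big(\delta_{(x,y,0)}+\delta_{(y,z,0)}\big).$$
Call $(\pi,\nu)$ *balanced* if $\sum\mu(e)\ell_e=0$ for all $\gamma,\xi$. Write $\mathrm{in}(y)$ and $\mathrm{out}(y)$ for the sets of edges entering and leaving $y$. Balance means that, for each $y$,
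$$\sum_{\mathrm{out}(y)}\mu=\sum_{\mathrm{in}(y)}\mu=:\bar\mu(y),\qquad\sum_{\mathrm{out}(y)}\mu\,(d-w)+\sum_{\mathrm{in}(y)}\mu\,w=0.\tag{4}$$

**Lemma 3** *There is $K>0$ such that every balanced pair satisfies*
$$\sum\pi(x,y,z)\Delta_f(x,y,z)\le K\sum\nu(e)\|w(e)\|^r.$$

*Proof* Put $\kappa(e)=\|w(e)\|^r\in[0,1]$. On the finite set of points with $\bar\mu(y)>0$, define
$$s(y)=\frac1{\bar\mu(y)}\sum_{\mathrm{in}(y)}\kappa\mu,\qquad t(y)=\frac1{\bar\mu(y)}\sum_{\mathrm{out}(y)}\kappa\mu .$$
Adding to $\nu$ loops $(y,y,w)$ with $\|w\|=1$ and arbitrarily small weight preserves (4). We may therefore assume $s,t>0$. By homogeneity we may also assume $\sum\kappa\mu=1$. It remains to show $\sum\pi\Delta_f\lesssim1$.

*Step 1: a random path.* Start at $M_0=y$ with probability $\bar\mu(y)s(y)$. At a point $y$, follow $e\in\mathrm{out}(y)$ with probability $(1-\kappa(e))\mu(e)/\bar\mu(y)$, and stop with the remaining probability $t(y)$. This produces a path $M_0,\dots,M_T$. Since $T$ has exponential tails, inequalities for finite martingales will apply by passage to the limit.

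A path $(y_0,e_1,y_1,\dots,e_n,y_n)$ has probability
$$\bar\mu(y_0)s(y_0)\cdot\bar\mu(y_n)t(y_n)\cdot\frac{\prod_{k=1}^n(1-\kappa(e_k))\mu(e_k)}{\prod_{k=0}^n\bar\mu(y_k)} .$$
By the symmetry of this expression, the reversed path is a Markov chain of the same kind. It follows incoming edges and stops at $y$ with probability $s(y)$.

The expected number of visits to $y$ is $\bar\mu(y)$. Indeed, the identity
$$\bar\mu(y)=\bar\mu(y)s(y)+\sum_{\mathrm{in}(y)}(1-\kappa)\mu$$
shows that $\bar\mu$ solves the equation for the expected visits. The solution is unique because the transition matrix is strictly substochastic.

Given the path, attach independent marks $(u_k,v_k)$ to the times $0\le k\le T$. If $M_k=y$, the mark is $(x-y,z-y)$ with probability $\pi(x,y,z)/\bar\mu(y)$, and $(0,0)$ with the remaining probability. Then
$$\sum\pi\Delta_f=\mathbb E\sum_{k\le T}\Delta_f(M_k+u_k,M_k,M_k+v_k).\tag{5}$$
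Let $\mathcal F_k$ record whether $T\ge k$, together with the path and the marks up to time $\min(k,T)$. For $1\le k\le T$ put $d_k=d(e_k)$ and $w_k=w(e_k)$. For other $k$ put $d_k=w_k=0$, and let $M_k=M_T$ for $k>T$.

*Step 2: the path is close to a martingale.* Define
$$m(y)=\frac1{\bar\mu(y)}\sum_{\mathrm{in}(y)}(1-\kappa)\mu\,w,\qquad\beta(y)=m(y)+\frac1{\bar\mu(y)}\sum_{\mathrm{out}(y)}(1-\kappa)\mu\,(d-w).$$
Jensen's inequality gives $\|m\|^r\le s$, and (4) gives $\|\beta\|\le2t+s$. Let $W_0=0$ and
$$W_k-W_{k-1}=w_k-m(M_{k-1})+\beta(M_{k-1})\qquad(1\le k\le T+1),$$
with $W$ constant afterwards. On $\{T\ge k-1\}$ we have $\mathbb E[d_k-w_k\mid\mathcal F_{k-1}]=(\beta-m)(M_{k-1})$. Thus
$$Z_k=M_k-M_0-W_k$$
is an $(\mathcal F_k)$-martingale.

Consider
$$\Gamma=\sum_{k\le T}\big(s(M_k)+t(M_k)+\|w_k\|^r\big).$$
On $\{T\ge k\}$ we have $\mathbb P(T=k\mid\mathcal F_k)=t(M_k)$ and $\mathbb E[\|w_{k+1}\|^r\mid\mathcal F_k]\le t(M_k)$. So Lemma 2 applies to the last two summands with $c=3$. For the reversed chain, it applies to the first summand with $c=1$. Hence each moment of $\Gamma$ is bounded by a constant depending only on its order. Moreover,
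$$\sum_{k\le T}\Big(\|w_k-m(M_k)\|^r+\|m(M_k)\|^r+\|\beta(M_k)\|+\|W_{k+1}-W_k\|^r\Big)\lesssim\Gamma.\tag{6}$$

For $k\le T$, write
$$W_k=\sum_{i=1}^k\big(w_i-m(M_i)\big)+\big(m(M_k)-m(M_0)\big)+\sum_{i<k}\beta(M_i).\tag{7}$$
Read in the order $i=T,T-1,\dots,0$, the vectors $w_i-m(M_i)$ are martingale differences for the reversed chain. Theorem 1(iii) and (6) therefore give $\mathbb E\sup_k\|W_k\|^q\lesssim1$. Since $C$ is bounded,
$$\mathbb E\sup_k\|Z_k\|^q\lesssim1.\tag{8}$$

We claim that, on the time interval $[0,T]$ and for $0<\rho\le1$,
$$\mathbb EJ(W,\rho)\lesssim\rho^{-r},\qquad\mathbb EJ(M,\rho)\lesssim\rho^{-q}.\tag{9}$$
For the first term of (7), apply (2) with exponent $r$ to the reversed martingale, and use Theorem 1(iii) between consecutive stopping times. By (6), the expected number of jumps is $\lesssim\rho^{-r}$. The second and third terms have $\lesssim\Gamma\rho^{-r}$ and $\lesssim\Gamma\rho^{-1}$ jumps, again by (6). This proves the first bound. Next, (2), Theorem 1(ii) and (8) give $\mathbb EJ(Z,\rho)\lesssim\rho^{-q}$. The second bound follows because $M=M_0+Z+W$.

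*Step 3: the marks.* We claim that
$$\mathbb ER(u)^q+\mathbb ER(v)^q\lesssim1.\tag{10}$$
First, $\mathbb ER(d)^q\lesssim1$. To see this, split $d_k$ into the increments of $Z$ and $W$. Use Theorem 1(ii) and (8) for the former, and type $r$ and (6) for the latter.

Edges with $w=0$ have $\kappa=0$, and $\mu(y,z,0)\ge\sum_x\pi(x,y,z)$. Hence, away from $0$, the law of $v_k$ given $M_k$ is dominated by the law of the next displacement from $M_k$. On an enlarged probability space there are therefore variables $\hat v_k$ with $v_k\in\{\hat v_k,0\}$ which, given the path, are independent and have these displacement laws. Put $\hat v_k=0$ for $k>T$.

Consider the filtration that reveals the $k$th move, $\hat v_{k-1}$ and $\varepsilon_k$ at time $k$. In it, $\varepsilon_k\hat v_{k-1}$ and $\varepsilon_kd_k$ are martingale differences with the same conditional laws. By Lemma 1(i) and Theorem 1(iv),
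$$\mathbb ER(v)^q\le\mathbb ER(\hat v)^q\lesssim\mathbb ER(d)^q\lesssim1.$$
The same argument for the reversed chain bounds $\mathbb ER(u)^q$, because $\mu(x,y,0)\ge\sum_z\pi(x,y,z)$ and $R$ is unaffected by order and signs.

*Step 4: summation over scales.* Put $\rho_j=2^{-j}$. We construct nested partitions of $\{0,\dots,T\}$ into intervals. Level $-1$ has one interval. A time $k$ starts an interval of level $j\ge0$ if it starts one of level $j-1$, or if
$$\|M_k-M_\sigma\|>\rho_j\quad\text{or}\quad\|W_k-W_\sigma\|>\rho_j^2,$$
where $\sigma$ is the preceding start of level $j$. The intervals have the form $[\sigma,\tau)$ with stopping times $\sigma<\tau\le T+1$. Their number satisfies $N_j\le N_{j-1}+J(M,\rho_j)+J(W,\rho_j^2)$. Since $2r\le q$, (9) gives
$$\mathbb EN_j\lesssim\rho_j^{-q}.$$

For an interval $I=[\sigma,\tau)$ of level $j$, put
$$S_I=R(u|_I)+R(v|_I)+\|Z_\tau-Z_\sigma\|.$$
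Lemma 1(i), Theorem 1(ii), (8) and (10) give $\mathbb E\sum_IS_I^q\lesssim1$. By Hölder's inequality,
$$\mathbb E\sum_IS_I^l\lesssim(\mathbb EN_j)^{1-l/q}\lesssim\rho_j^{\,l-q}\qquad(0<l\le q).\tag{11}$$

Write $[h]=(h,h,h)$ and $\eta_k=(u_k,0,v_k)$. Set $P_{-1}=0$. For $k$ in an interval $[\sigma,\tau)$ of level $j\ge0$, define the bilinear form
$$P_j(k)=H([M_\sigma])+H'([M_\sigma])\big([Z_k-Z_\sigma]+\eta_k\big).$$
As $j\to\infty$, it converges uniformly to $H([M_k])+H'([M_k])\eta_k$. This limit differs from $H([M_k]+\eta_k)$ by at most $L\|\eta_k\|^\alpha$. Since $\|\eta_k\|\le1$ and $2+\alpha>q$, cotype and (10) give $\mathbb E\sum_k\|\eta_k\|^{2+\alpha}\lesssim1$. Thus (5) yields
$$\sum\pi\Delta_f\lesssim1+\sum_{j\ge0}|E_j|,\qquad E_j=\mathbb E\sum_{k\le T}\big(P_j(k)-P_{j-1}(k)\big)(u_k,v_k).\tag{12}$$

On an interval $I=[\sigma,\tau)$ of level $j$ we have
$$P_j(k)-P_{j-1}(k)=a_I+b_I\big([Z_k-Z_\sigma]+\eta_k\big).$$
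For $j=0$, $a_I=H([M_\sigma])$ and $b_I=H'([M_\sigma])$. For $j\ge1$, if $\sigma'$ starts the enclosing interval of level $j-1$, then
$$a_I=H([M_\sigma])-H([M_{\sigma'}])-H'([M_{\sigma'}])[Z_\sigma-Z_{\sigma'}],\qquad b_I=H'([M_\sigma])-H'([M_{\sigma'}]).$$
Here $\|M_\sigma-M_{\sigma'}\|\le\rho_{j-1}$, and $Z_\sigma-Z_{\sigma'}$ differs from $M_\sigma-M_{\sigma'}$ by at most $\rho_{j-1}^2$. So for all $j\ge0$,
$$\|a_I\|\lesssim\rho_j^\alpha,\qquad\|b_I\|\lesssim\rho_j^{\alpha-1},$$
and $b_I=0$ if $\alpha\le1$.

Fix $k$. On $\{k\le T\}$, let $I=[\sigma,\tau)$ be the interval containing $k$. Then $b_I,u_k,v_k$ are $\mathcal F_k$-measurable, and $\mathbb E[Z_\tau\mid\mathcal F_k]=Z_k$. We may therefore replace $Z_k$ by $Z_\tau$ without changing $E_j$. The sum over $k\in I$ becomes
$$\sum_{k\in I}\big(a_I+b_I[Z_\tau-Z_\sigma]\big)(u_k,v_k)+\sum_{k\in I}(b_I\eta_k)(u_k,v_k).$$
The first sum involves one bilinear form and the second involves two trilinear forms, none of which depends on $k$. By Lemma 1(ii) and (11),
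$$|E_j|\lesssim\rho_j^\alpha\,\mathbb E\sum_IS_I^2+\rho_j^{\alpha-1}\,\mathbb E\sum_IS_I^3\lesssim\rho_j^{\,2+\alpha-q}.$$
The cubic term is present only if $\alpha>1$, and then $q\ge3$. Since $2+\alpha>q$, the series in (12) is $\lesssim1$. □

**Lemma 4** *With this $K$, the system (3) has a solution with $\|\xi(x)\|\le2K$ on $C$.*

*Proof* If a finite subsystem had no solution, Farkas' lemma would give a balanced pair with $\sum\pi\Delta_f>K\sum\nu\|w\|^r$. This contradicts Lemma 3.

Fix $x_0\in C$. The expressions $\ell_e$ do not change when a continuous affine function is added to $\gamma$ and its gradient to $\xi$. So every finite subsystem has a solution with $\gamma(x_0)=0$ and $\xi(x_0)=0$. For such solutions, the inequalities for the edges $(x_0,x,0)$, $(x,x_0,x_0-x)$ and $(x_0,x,\pm w)$ imply
$$0\le\gamma(x)\le K,\qquad|\langle w,\xi(x)\rangle|\le2K.$$
For fixed $x$ and $\|w\|\le1$, these bounds thus hold for all sufficiently large finite subsystems. Take limits of $\gamma(x)$ and $\langle w,\xi(x)\rangle$ along an ultrafilter on the finite subsystems that refines the inclusion order. The second limit is linear in $w$, has norm at most $2K$, and all inequalities in (3) pass to the limit. □

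**Theorem 3** *Let $X$ be a UMD space of cotype $q<4$, let $C$ be bounded, and let $f$ be $\alpha$-regular with $q-2<\alpha\le2$. Then (1) holds with $c_1=c_2=1$ for some admissible $g:X\to\mathbb R$.*

*Proof* Take $\gamma,\xi$ from Lemma 4. Since $\ell_{(x,y,0)}\ge0$ and $\|\xi\|\le2K$, the inequality $\ell_{(x,y,w)}\ge-4K\|w\|^r$ holds for all $w\in X$. Choose a norm $|\cdot|\ge\|\cdot\|$ as in Theorem 1(i), and put
$$h_x(a)=\gamma(x)+\langle a-x,\xi(x)\rangle.$$
With $w=y-a$, the last inequality gives
$$h_x(a)\le h_y(a)+4K|a-y|^r\qquad(x,y\in C,\ a\in X).$$

Following [1], let $G$ be the convex envelope of $a\mapsto\inf_{y\in C}\{h_y(a)+4K|a-y|^r\}$. Then
$$h_x\le G\le h_x+4K|\cdot-x|^r\qquad(x\in C).$$
So $G$ is bounded on bounded sets, and $G=\gamma$ and $\nabla G=\xi$ on $C$. The estimate
$$G(a+h)+G(a-h)-2G(a)\lesssim\|h\|^r$$
holds because it holds for each function in the infimum, and is preserved by infima and convex envelopes. Hence the convex function $G$ is uniformly Fréchet differentiable. By (3), it satisfies (1) with $c_1=c_2=1$.

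Add to $G$ the square of an equivalent norm that is uniformly convex and uniformly smooth. The sum $g$ is supercoercive, and is bounded, uniformly Fréchet differentiable and uniformly convex on bounded sets. Thus $g$ is admissible. Since $D_g\ge D_G$, it satisfies (1). □

## 4 Nonexistence of a Bregman Function

A *tree* of depth $n$ is a family $(y_\omega)$ in $X$, indexed by the words of length $|\omega|\le n$ in the letters $1,2,3,4$, in which each inner node is the mean of its four children. Put $h_{\omega i}=y_{\omega i}-y_\omega$. The *gain* of an operator $A$ on the tree is
$$\Lambda(A)=\sum_{|\omega|<n}4^{-|\omega|-1}\sum_{(i,j)\in\{(1,2),(3,4)\}}\big\langle h_{\omega j},\,A(y_\omega+\tfrac12h_{\omega i})-Ay_\omega\big\rangle .$$

**Lemma 5** *Suppose that $f_A$ satisfies (1) on an open ball centred at $0$, where $g$ is convex, continuous and Gâteaux differentiable. Then the gains of $A$ are bounded above, uniformly over all trees in some smaller ball centred at $0$.*

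*Proof* The function $\psi(t)=D_g(y+th/2,y)$ is convex and nonnegative, with $\psi(0)=0$. Hence
$$D_g(y,y+h/2)=\psi'(1)-\psi(1)\le\psi(2)-2\psi(1)\le D_g(y+h,y).$$
We have $\Delta_{f_A}(x,y,z)=\langle z-y,Ax-Ay\rangle$. With $c=\max(c_1,c_2)$, condition (1) therefore gives
$$\langle h',A(y+h/2)-Ay\rangle\le c\big(D_g(y+h,y)+D_g(y+h',y)\big).$$
Sum this over the tree. The gradient terms cancel at each node, and the values of $g$ telescope:
$$\Lambda(A)\le c\Big(4^{-n}\sum_{|\omega|=n}g(y_\omega)-g(y_\emptyset)\Big).$$
Finally, $g$ is bounded near $0$. □

In the rest of the paper, $\ell_4$ and $\ell_4^n$ consist of complex sequences. We regard them as real spaces, with the pairing $\langle h,a\rangle=\operatorname{Re}\sum\bar h_ka_k$.

**Lemma 6** *The formula*
$$F(z)_k=z_k\Big(|z_k|^2+\frac{\mathrm i}{\pi}\sum_{l\ne k}\frac{|z_l|^2}{k-l}\Big)\tag{13}$$
*defines a continuous homogeneous cubic polynomial $F:\ell_4\to\ell_{4/3}$ with*
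$$\|Fz\|\le2\|z\|^3,\qquad\langle z-z',Fz-Fz'\rangle\ge\tfrac1{24}\|z-z'\|^4.$$
*The same holds on $\ell_4^n$.*

*Proof* By Hilbert's inequality [6], the matrix $\mathcal H$ with entries $1/(\pi(k-l))$ and zero diagonal has norm at most $1$ on $\ell_2$. Hölder's inequality gives the first bound. Write $\bar z_kv_k=a_k+\mathrm ib_k$ with $a_k,b_k$ real. Differentiation gives
$$\langle v,F'(z)v\rangle=3\|a\|_2^2+\|b\|_2^2+2\langle b,\mathcal Ha\rangle\ge\tfrac12\big(\|a\|_2^2+\|b\|_2^2\big)=\tfrac12\sum_k|z_k|^2|v_k|^2 .$$
Integrate along the segment from $z'$ to $z$, with $v=z-z'$, using $\int_0^1|z'_k+tv_k|^2dt\ge|v_k|^2/12$. □

**Lemma 7** *For $z\in\ell_4^n$ put $a=\operatorname{Re}z$, $t_k=1+\sum_{j\ge k}a_j^4$ and $B(z)_k=a_k^3\,t_k^{-1/2}$. Then $B:\ell_4^n\to\ell_{4/3}^n$ is monotone. With absolute constants,*
$$\|B^{(l)}(z)\|\lesssim\log(2+\|z\|)\qquad(l=1,2,3).$$

*Proof* It is enough to consider real directions $v$. Put $b_k=a_k^3v_k$ and $U_k=\sum_{j\ge k}b_j$. Then
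$$\langle v,B'(z)v\rangle=\sum_k\big(3a_k^2v_k^2t_k^{-1/2}-2b_kU_kt_k^{-3/2}\big).$$
We show that the $k$th term is at least $U_k^2t_k^{-3/2}-U_{k+1}^2t_{k+1}^{-3/2}$. If $a_k=0$, both quantities vanish. Otherwise let $s=a_k^4/t_k\in(0,1)$. Their difference, multiplied by $t_k^{3/2}$, is
$$\frac{3(1-s)}s\,b_k^2-4b_kU_{k+1}+\big((1-s)^{-3/2}-1\big)U_{k+1}^2 .$$
The two outer coefficients are positive, and their product is $3((1-s)^{-1/2}-1+s)/s\ge9/2>4$. So this quadratic form is nonnegative. Summing over $k$ gives $\langle v,B'(z)v\rangle\ge U_1^2t_1^{-3/2}\ge0$.

The $j$th derivative of $t_k^{-1/2}$ on $\ell_4^n$ has norm $\lesssim t_k^{-1/2-j/4}$. Put $p_k=|a_k|t_k^{-1/4}$. For $\|v\|\le1$, Leibniz' rule gives
$$|B^{(l)}(z)(v,\dots,v)_k|\lesssim t_k^{(1-l)/4}\sum_{j=0}^lp_k^{3-j}|v_k|^j\lesssim p_k^3+|v_k|^3 .$$
The bound follows because $\sum p_k^4=\sum(t_k-t_{k+1})/t_k\le\log t_1$. □

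**Theorem 4** *Let $X$ be any Banach space. In each of the following cases there is a monotone operator $A:X\to X^*$ of the stated kind:*

*(i) $q_X\ge4$, and $A$ is a continuous homogeneous cubic polynomial;*

*(ii) $0<\alpha<\min(q_X,4)-2$, and $A$ is of class $C^{1+\alpha}$ on bounded sets;*

*such that $f_A$ fails (1) on every open ball centred at $0$, for all $c_1,c_2>0$ and every convex $g$ that is continuous and Gâteaux differentiable on that ball. Moreover, $A0=0$, and $A$ is weak-to-norm continuous on bounded sets.*

*Proof* In both cases $q_X>2$, so $X$ is infinite-dimensional. Let $p'\ge q_X$ be as in Theorem 2, and put $q_0=\min(p',4)$.

Dualize the embedding of real $\ell_p^{2n}$ into $X^*$, and identify $\mathbb R^{2n}$ with $\mathbb C^n$. This gives a linear contraction from $X$ to complex $\ell_{p'}^n$ under which every vector of norm at most $1$ has a preimage of norm at most $5$. Multiplying it by $n^{1/p'-1/q_0}$, we obtain a contraction $Q_n:X\to\ell_4^n$. Every $z$ with $\max_k|z_k|\le n^{-1/q_0}$ has a preimage under $Q_n$ of norm at most $5$.

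For $n\ge3$ put $\theta_n=(\log n)^{-1/8}$ and $\delta=\delta_n=\theta_nn^{-1/q_0}$. Let $\zeta=\mathrm i$ in case (i) and $\zeta=1$ in case (ii). The *model tree* in $\ell_4^n$ has root $0$, and its $k$th step sets the $k$th coordinate equal to $\delta,\ \delta\zeta,\ -\delta,\ -\delta\zeta$ in the four children, respectively. Lift its leaves to the ball of radius $5\theta_n$ in $X$, and define the inner nodes by averaging. Then $Q_n$ maps this tree onto the model tree. Let $\Lambda_n$ denote the gain on the lifted tree.

In case (i) we have $q_0=4$, and we put $A_n=Q_n^*FQ_n$. Before the $k$th step, the first $k-1$ coordinates have modulus $\delta$ and the others vanish. Substitution in (13) gives
$$\Lambda_n(A_n)=\frac{\delta^4}{4\pi}\sum_{k=1}^n\sum_{l<k}\frac1{k-l}\gtrsim\delta^4n\log n=\sqrt{\log n}.\tag{14}$$

In case (ii) put
$$A_nx=\frac{\delta^{1+\alpha}}{\log n}\,Q_n^*B(Q_nx/\delta).$$
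On each fixed ball, Lemma 7 gives $\|A_n^{(l)}\|\lesssim\delta^{1+\alpha-l}$ for $l=1,2,3$. Treating increments smaller and larger than $\delta$ separately, we see that the $A_n'$ are bounded in $\mathrm{Lip}(\alpha)$ on that ball. Since $B(z)_k=\pm(2\sqrt{17})^{-1}$ when $z_k=\pm\frac12$ and all later coordinates vanish,
$$\Lambda_n(A_n)\gtrsim n\delta^{2+\alpha}/\log n .$$
This tends to infinity because $2+\alpha<q_0$.

In both cases, the $A_n$ are monotone, vanish at $0$, are uniformly bounded on each ball, and satisfy $\Lambda_n(A_n)\to\infty$. We combine them using two facts.

- For fixed $n$, the number $L_n=\sup_m|\Lambda_n(A_m)|$ is finite, since the tree is finite.
- For fixed $m$, the number $K_m=\sup_n|\Lambda_n(A_m)|$ is finite. Indeed, all the trees lie in the ball of radius $5$, and $F$ and $B$ are Lipschitz on bounded subsets of $\mathbb C^m$. So each pairing in $\Lambda_n(A_m)$ is bounded by a constant, depending on $m$, times $\|Q_mh_{\omega i}\|_2^2+\|Q_mh_{\omega j}\|_2^2$. The weighted sum of these squares is bounded, by orthogonality of martingale increments in Euclidean space.

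Choose numbers $s_j$ and $n_j$ inductively. First take $0<s_j\le2^{-j}$ with $s_jL_{n_i}\le2^{-j}$ for all $i<j$. Then take $n_j>n_{j-1}$ with
$$s_j\Lambda_{n_j}(A_{n_j})\ge j+\sum_{i<j}s_iK_{n_i}.$$
The operator $A=\sum_js_jA_{n_j}$ is monotone and has the stated regularity. On bounded sets it is a uniform limit of weak-to-norm continuous maps. Finally, $\Lambda_{n_j}(A)\ge j-1$, while the trees shrink to $0$. Lemma 5 completes the proof. □

We can now state the characterization.

**Theorem 5** *For a UMD space $X$, the following are equivalent.*

*(i) $X$ has cotype $q$ for some $q<4$.*

*(ii) Every 2-regular bifunction on a bounded convex subset of $X$ satisfies (1) for some admissible $g$.*

*(iii) For every monotone continuous homogeneous cubic polynomial $A:X\to X^*$, the bifunction $f_A$ satisfies (1) on some open ball centred at $0$, for some continuous, Gâteaux differentiable convex $g$.*

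*Proof* Theorem 3 with $\alpha=2$ shows that (i) implies (ii). For a continuous polynomial $A$, the bifunction $f_A$ is 2-regular on balls, so (ii) implies (iii). If (i) fails, then $q_X\ge4$, and (iii) fails by Theorem 4(i). □

## 5 Application

Let $C$ be closed and bounded, and let $f(x,\cdot)$ be convex and lower semicontinuous for every $x\in C$. Given $x_0\in C$, $\lambda_0>0$ and $\mu\in(0,1)$, Algorithm 1 of [4] is
$$y_n=\operatorname*{argmin}_{y\in C}\{\lambda_nf(x_n,y)+D_g(y,x_n)\},\qquad x_{n+1}=\operatorname*{argmin}_{y\in C}\{\lambda_nf(y_n,y)+D_g(y,x_n)\},$$
$$b_n=D_g(y_n,x_n)+D_g(x_{n+1},y_n),\qquad\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu b_n}{[\Delta_f(x_n,y_n,x_{n+1})]_+}\Big\}.$$
A fraction with denominator $0$ is read as $+\infty$.

**Corollary 1** *Assume in addition the hypotheses of Theorem 3, and run the algorithm with the function $g$ that it provides. Then $\lambda_n\ge\min(\lambda_0,\mu)$ for all $n$, and the following hold.*

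*(i) If $f(x,y)+f(y,x)\le0$ on $C\times C$, then the averages $\bar y_n=\sum_{k<n}\lambda_ky_k/\sum_{k<n}\lambda_k$ satisfy $\sup_{y\in C}f(y,\bar y_n)=O(1/n)$.*

*(ii) Suppose that some $x^*\in C$ satisfies $f(y,x^*)\le-\psi(\|y-x^*\|)$ for all $y\in C$, where $\psi\ge0$ is nondecreasing and positive on $(0,\infty)$. Then $x_n\to x^*$ in norm.*

*Proof* The bound on $\lambda_n$ follows from (1). Hence $\lambda_n/\lambda_{n+1}\to1$. The two optimality conditions and the definition of $\lambda_{n+1}$ give [4, inequality (11)]:
$$D_g(y,x_{n+1})\le D_g(y,x_n)-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)b_n+\lambda_nf(y_n,y)\qquad(y\in C).$$
The factor in parentheses is eventually at least $(1-\mu)/2$, and $D_g$ is bounded on $C\times C$. So there is a constant $K_0$, independent of $n$ and $y$, with
$$\frac{1-\mu}2\sum_{k<n}b_k-\sum_{k<n}\lambda_kf(y_k,y)\le K_0 .$$
For (i), use $f(y,y_k)\le-f(y_k,y)$ and the convexity of $f(y,\cdot)$. For (ii), take $y=x^*$. Then $y_n\to x^*$ and $b_n\to0$, and total convexity gives $\|x_n-y_n\|\to0$. □

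**Remark 1** The function $g$ depends on $f$ and $C$ and is obtained by a separation argument, so Corollary 1 is not a bound on computational cost. We do not claim that $\nabla g$ is weakly sequentially continuous, which the weak convergence theorem of [4] requires. Theorem 4 shows that hypothesis (1) cannot be met; it does not assert that the algorithm diverges.

## 6 Examples

**Example 1** For $1<p<\infty$, infinite-dimensional $L^p$ spaces, the Sobolev spaces $W^{k,p}(\mathbb R^d)$ and the Schatten class $S_p$ are UMD, with $q_X=\max(2,p)$; see [8]. By Theorem 5, all 2-regular problems on their bounded convex subsets satisfy (1) for some admissible $g$ exactly when $p<4$.

For $2<p<4$, Theorems 3 and 4(ii) show that $p-2$ is the critical value of $\alpha$. We leave the borderline case $\alpha=p-2$ open. For every $p>2$, Theorem 4 gives a monotone operator that is Lipschitz on the unit ball and satisfies (1) there for no Legendre function.

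**Example 2** For $1<p\le4$, formula (13) defines a monotone cubic polynomial from complex $\ell_p$ to its dual, since $\ell_p\subset\ell_4$. If $p<4$, Theorem 3 provides an admissible $g$ for it on every ball. If $p=4$, its gains on the model trees are given by (14). By Lemma 5, no Legendre function then satisfies (1) on any ball centred at the solution $0$, although the operator is uniformly monotone.
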